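# Faking Fairness against Every Goodness-of-Fit Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker holds $N$ i.i.d. records and publishes $K$ of them as evidence that a secret decision rule is fair. A detector who knows the population may apply any test to the published records, but does not use the individual decisions. We determine how much unfairness can be hidden, for every population, every finite class of rules, and every metric that is the mean of a bounded score.

For $N=2K$, the answer is, up to a universal constant, the Rademacher complexity of the class after $L^1$ smoothing. The same holds for every ratio $N/K>1$, with constants depending only on that ratio. A variant holds for all $N>K$, up to a factor $O(\log^4N)$ and an additive $O(1/N)$. The lower bounds come from sampling algorithms whose output, averaged over the secret rule, is *exactly* an honest sample. The upper bounds come from a generalized Kolmogorov–Smirnov statistic.

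## 1 Introduction

**Background.** Fukuchi, Hara and Maehara [6] observed that a decision-maker can pass a fairness audit by publishing a well-chosen subset of its data. Their *stealthily biased sampling* keeps the subset close to the data in Wasserstein distance, and their analysis concerns a detector who uses the Kolmogorov–Smirnov (KS) test. Lafargue et al. [9] designed further attacks and evaluated them empirically against several tests.

**Risk against Arbitrary Tests.** An attack that passes a list of tests may fail the next one. To know whether the fraud is detectable, one has to consider all tests at once.

Such results exist in neighboring models. For i.i.d. data from an unknown distribution, Bun, Desai and Ferreira Pinto [3] bound the sample complexity of identity testing against a class of distinguishers through Rademacher complexity, with a quadratic gap. Adversaries who see the data before changing it have been analyzed sharply in Gaussian models [5, 13, 15]. To our knowledge, no characterization for general classes and populations was known for an adversary who can only withhold records.

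**Perfectly Stealthy Attacks.** We use the two-part audit of [6]. The decisions enter through the fairness metric, and the records are checked against the population distribution $P$. The decision rule is secret and is fixed before the data are drawn. We require that the published records be exactly i.i.d. from $P$, so that every test has advantage zero.

**Problem 1** (informal). By how much can the decision-maker shift the fairness metric under this requirement? Which detector limits the shift best?

**Our Contributions.** First, we give a sequential sampling algorithm whose output is exactly i.i.d. It tracks the detector's posterior on the secret rule, and biases the sample only in directions that cancel under that posterior. (Section 3)

Second, we prove that at every fixed ratio $N/K$ this algorithm is optimal up to a constant, and so is a generalized KS detector. The constants do not depend on the population, the class or the sample size. We also treat arbitrary ratios up to logarithmic factors, and give a high-probability version of the attack. (Section 4)

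Finally, we apply the results to linear rules in $d\le K$ Gaussian features. Withholding about $\sqrt{dK}$ records conceals a disparity of order $\sqrt{d/K}$, which is $\sqrt d$ times the sampling error. Additional data cannot improve this order. (Section 5)

## 2 Preliminaries

Let $P$ be a distribution on $\mathcal X$, and let $(f_\theta)_{\theta\in\Theta}$ be a finite family of scores with $|f_\theta|\le1$. We write $Pf=\int f\,dP$, and $P_Z$ for the empirical distribution of a list $Z$. The letters $c,C$ denote positive universal constants.

The theorems hold for every $P$. In the constructions and proofs we take $\mathcal X$ finite and $P$ fully supported (see Appendix A). There we also center the scores, so that $Pf_\theta=0$, $Pf_\theta^2\le1$ and $|f_\theta|\le2$.

**Rademacher Complexity.** For a family $u=(u_\theta)$ of bounded functions, let
$$R(u)=\mathbb E\max_\theta\frac1K\sum_{i=1}^K\omega_iu_\theta(X_i),$$
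where the $X_i\sim P$ and the uniform signs $\omega_i$ are independent. By symmetrization, $\mathbb E\max_\theta\pm(P-P_Z)u_\theta\le2R(u)$ when $Z\sim P^K$. By the contraction principle, clipping every $u_\theta$ to $[-2,2]$ does not increase $R(u)$ [16].

**Diffuse Fields.** Let $\theta\sim\pi$. A *field* is a random function on $\mathcal X$, such as $f=f_\theta$. We write $\langle g,h\rangle=\mathbb E\,P(gh)$ and $\|h\|_p^p=\mathbb E\,P|h|^p$. An *observation* is a random variable generated from $\theta$ with fresh randomness.

A field $h=h_\theta$ is *$\tau$-diffuse* if
$$\tau\,\|\mathbb E[h\mid S]\|_2^2\le I(\theta;S)\quad\text{for every observation }S,$$
where $I$ is mutual information. We set such fields to zero outside the support of $\pi$. They form a compact convex symmetric set $\mathcal D_\tau(\pi)$. Taking $S$ constant shows that $\mathbb Eh_\theta(x)=0$ for every $x$. Define
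$$W_\tau(\pi)=\max\{\langle f,h\rangle:h\in\mathcal D_\tau(\pi),\ |h|\le1\},\qquad \Sigma_\tau(u)=\max_{h\in\mathcal D_\tau(\pi)}\langle u,h\rangle .$$

**Gaussian Channels.** Let $U=U_\theta$ be a Euclidean vector, and let $T=\sigma U+G$ with $G$ an independent standard Gaussian. The error $\operatorname{mmse}(\sigma)=\mathbb E|U-\mathbb E[U\mid T]|^2$ is nonincreasing in $\sigma$. The I–MMSE identity [7] gives
$$I(\theta;T)=\int_0^\sigma r\operatorname{mmse}(r)\,dr\ \ge\ \tfrac12\sigma^2\operatorname{mmse}(\sigma).\tag{2.1}$$
For any observation $S$ and estimate $\hat U(S)$, the chain rule and the formula for the divergence between Gaussians give
$$I(\theta;T)\le I(\theta;S)+\tfrac12\sigma^2\,\mathbb E|U-\hat U(S)|^2.\tag{2.2}$$

## 3 Algorithm for Perfectly Stealthy Sampling

**Problem Formulation.** The index $\theta$ is the decision rule. Its true disparity is $Pf_\theta$, and its disparity on a benchmark $Z$ is $P_Zf_\theta$. For example, take two equally likely groups $s\in\{0,1\}$ and decisions $y_\theta\in\{0,1\}$. Then the mean of $(2s-1)y_\theta$ is half the signed demographic parity gap.

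An *attack* consists of a prior $\pi$ and a randomized selection rule. The decision-maker draws $\theta\sim\pi$, receives an independent dataset $D\sim P^N$, and publishes a list $Z$ of $K<N$ entries of $D$, without replacement. The attack is *perfectly stealthy* if $Z\sim P^K$. The detector may know both the prior and the selection rule.

**Problem 2** (formal). Determine
$$V=\sup\ \mathbb E[Pf_\theta-P_Zf_\theta],$$
where the supremum is over perfectly stealthy attacks.

Reweighting alone achieves nothing. Suppose that $K\ge2$ and $Z\sim Q_\theta^K$ given $\theta$. Perfect stealth forces $\mathbb EQ_\theta(A)=P(A)$ and $\mathbb EQ_\theta(A)^2=P(A)^2$ for every $A$, so the bias is zero. The published records must therefore be dependent given $\theta$.

**Sequential Algorithm.** Put
$$\eta=\frac{N-K}{K},\qquad\kappa=\min\{1,\eta\},\qquad m=\kappa K,\qquad b=\lfloor K/m\rfloor,\qquad\tau=\kappa^2K .$$
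Then $K/2\le mb\le K$, and hence $m/b\le2\tau$. Fix a strength $\gamma\in(0,1]$. Let $Y_t$ be the list published in the first $t$ rounds, and let $\pi_t$ be the posterior of $\theta$ given $Y_t$. Round $t=1,\dots,m$ runs as follows.

1. Choose $h\in\mathcal D_\tau(\pi_{t-1})$ with $|h|\le1$, as a function of $Y_{t-1}$. By default, choose a maximizer for $W_\tau(\pi_{t-1})$.
2. Set $g=\gamma(h_\theta-Ph_\theta)/(2b)$.
3. Read $b+1$ fresh records $x_0,\dots,x_b$. Withhold one and publish the others in order, where $x_i$ is withheld with probability
$$q_i=\frac{1-\sum_jg(x_j)}{b+1}+g(x_i).\tag{3.1}$$

At the end, publish $K-mb$ further records unchanged. The algorithm reads $K+m\le N$ records. The $q_i$ sum to one, and they are nonnegative because $\max g-\min g\le1/b$.

Making an informed party's behavior average to innocent behavior is a familiar idea from insider trading [8] and steganography [4]. The difficulty is that the secret gets used up: once the posterior is a point mass, no further bias is possible. Diffuseness controls this loss. Part (c) below is a strong data processing inequality in the sense of [1].

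**Lemma 3.** For any choices in Step 1, the following hold.

(a) $Z\sim P^K$.

(b) Given $\theta$ and $Y_{t-1}$, round $t$ contributes $\gamma P(f_\theta h_\theta)/(2K)$ in expectation to $(P-P_Z)f_\theta$.

(c) $I(S;Y_t)\le\frac{\gamma^2}{2}I(S;\theta)$ for every observation $S$ and every $t\le m$.

*Proof.* Sum (3.1) over the position of the withheld record, and integrate that record out using $Pg=0$. Given $\theta$ and $Y_{t-1}$, the published block $(y_1,\dots,y_b)$ then has density
$$1-\sum_{j=1}^bg(y_j)\tag{3.2}$$
with respect to $P^b$. This gives (b). Since $\mathbb E[g\mid Y_{t-1}]=0$, it also gives (a).

Given $(S,Y_{t-1})$, the density is (3.2) with $\bar g=\mathbb E[g\mid S,Y_{t-1}]$ in place of $g$. Bounding relative entropy by $\chi^2$-divergence gives
$$I(S;Y_t\mid Y_{t-1})\le b\|\bar g\|_2^2\le\frac{\gamma^2}{4b\tau}I(\theta;S\mid Y_{t-1})\le\frac{\gamma^2}{4b\tau}I(\theta;S).$$
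The last step holds because $S$ and $Y_{t-1}$ are independent given $\theta$. Summing over the rounds gives (c). ∎

## 4 Stealthiness and Optimality of Sampling

A detector can respond to the risk of fraud by adding a safety margin to the reported disparity. A bounded function $\Phi:\mathcal X^K\to\mathbb R$ is a *valid margin* if
$$\mathbb E[P_Zf_\theta+\Phi(Z)]\ge Pf_\theta$$
for every $\theta$ and every selection rule, stealthy or not. The margin may depend on the outcomes of arbitrary tests of $Z$. Its *cost* is its mean under $P^K$, which is what an honest decision-maker pays. Let $V^*$ be the infimum of the costs of valid margins.

**Optimality of the Kolmogorov–Smirnov Detector.** The mean measure of any selection is at most $(N/K)P$. Hence the expected bias of a fixed function $v$ is at most
$$\rho(v)=\sup\{Pv-Qv:\ Q\text{ a distribution},\ Q\le(N/K)P\}.$$
Every family $u$ therefore gives a valid margin
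$$\Phi_u(Z)=\max_\theta(P-P_Z)u_\theta+\max_\theta\rho(f_\theta-u_\theta).\tag{4.1}$$
The first term is a one-sided KS statistic, with the $u_\theta$ in place of indicators of half-lines. Define two smoothed Rademacher complexities:
$$\Lambda(t)=\inf_u\Big\{R(u)+t\max_\theta P|f_\theta-Pf_\theta-u_\theta|\Big\},\qquad\Gamma=\inf_u\Big\{R(u)+\max_\theta\rho(f_\theta-u_\theta)\Big\}.$$

**Theorem 4.** For every $P$, every finite family with $|f_\theta|\le1$, and all $K<N$,
$$2^{-15}\Lambda(\min\{1,\eta\})\le V\le V^*\le\inf_u\mathbb E_{P^K}\Phi_u\le2\Gamma\le2\Lambda(\max\{1,\eta\}).$$
The lower bound is achieved by the sequential algorithm with a suitable prior.

For $N=2K$, all these quantities agree up to a universal constant. In general, they agree up to a factor $2^{16}\max\{\eta,1/\eta\}$. Thus no valid margin costs much less than the best KS margin, and a perfectly stealthy attack already forces that cost.

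Rademacher complexity governs overfitting, where the rule is chosen after the data. Theorem 4 shows that choosing the data after the rule has the same power, up to the $L^1$ smoothing. The smoothing is needed. Indicators of all $K$-point subsets of a very large uniform population have $R\approx1/2$, while $\Lambda(1)\approx0$.

The proof compares $W_\tau(\pi)$ with an integral of mutual informations between $\theta$ and Gaussian observations. By Lemma 3(c), the entire benchmark consumes at most half of each of these informations. Hence every round is, on average, nearly as useful as the first. Appendix A gives the details.

**Arbitrary Dataset Sizes.** When $N/K$ is very close to $1$ or very large, $\Gamma$ remains correct up to logarithms.

**Theorem 5.** In the setting of Theorem 4, if $\Gamma\ge1/N$, then
$$\frac{c\,\Gamma}{\log^4N}\le V\le V^*\le2\Gamma .$$

**Success with High Probability.** The decision-maker can also steer the metric to a prescribed value.

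**Theorem 6.** For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$, depending only on $\delta$, with the following property. In the setting of Theorem 4 there is a prior $\pi$ such that, for any targets $\Delta_\theta\in[0,c_\delta\Lambda(\kappa)]$, some perfectly stealthy attack with prior $\pi$ satisfies
$$\mathbb P\big(|Pf_\theta-P_Zf_\theta-\Delta_\theta|\le C_\delta/\sqrt K\big)\ge1-\delta .$$

These two theorems are proved in Appendices B and C.

## 5 Application to Linear Rules

**Example 7** (Loan check with secret weights). An applicant has features $x\sim\mathcal N(0,I_d)$, with $d\ge2$, and an independent uniform attribute $s\in\{0,1\}$. The lender decides by
$$y_\theta=\mathbb I(\theta^\top x+b_0s>0),\qquad b_0\ge0 .$$
Let $\Theta$ be a maximal set of unit vectors with pairwise angles at least $\pi/3$, so that $|\Theta|\ge\max\{2,e^{cd}\}$. Let $f_\theta=(2s-1)y_\theta$. All the rules have the same parity gap $\mathrm{DP}=2Pf_\theta$.

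**Corollary 8.** In Example 7, put $r=\min\{1,\eta,\sqrt{d/K}\}$. Then $cr\le V\le V^*\le Cr$. If $\mathrm{DP}\le c'_\delta r$, where $c'_\delta>0$ depends only on $\delta$, then some perfectly stealthy attack has $|P_Zf_\theta|\le C_\delta/\sqrt K$ with probability at least $1-\delta$.

*Proof.* Taking $u=0$ gives $\Gamma\le2\kappa$. Taking $u=f$ gives $\Gamma\le C\sqrt{d/K}$, by the VC bound for halfspaces.

By Theorems 4 and 6, it remains to show $\Lambda(\kappa)\ge cr$. The centered scores are pairwise at least $1/6$ apart in $L^1(P)$, as one sees on the group $s=0$. Take any $u$, clipped to $[-2,2]$. If its largest approximation error is at least $1/24$, it costs at least $\kappa/24$. Otherwise the $u_\theta$ are pairwise $1/12$ apart.

In the latter case, keep $n=\max\{2,\lfloor e^{c\min(d,K)}\rfloor\}$ of them, with $c$ small. With probability bounded below, they are pairwise $1/24$ apart in empirical $L^1$ distance. This follows from boundedness if $n=2$, and from Hoeffding's inequality and a union bound otherwise.

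Sudakov's minoration for Bernoulli processes [16, Section 6.4] states that $n$ vectors in $[-2,2]^K$ at mutual Euclidean distances at least $\sqrt K/24$ have expected maximal correlation with random signs at least $c\min\{\sqrt{K\log n},K\}$. Hence $R(u)\ge c\min\{1,\sqrt{d/K}\}$. ∎

## 6 Conclusion

At every fixed ratio $N/K$, we determined the order of the unfairness that biased sampling can hide from all goodness-of-fit tests, and showed that a generalized KS margin is optimal up to a constant.

Luck et al. [12] recently showed that audits of secret models fail when the model is fitted to known audit data. Our results show that committing to the model first does not suffice if its owner may then withhold records.

Several questions remain. Our algorithms are not claimed to be computationally efficient, and we do not know the best logarithmic factor in Theorem 5. A detector who uses individual decisions to learn the rule lies outside our model and may do better.

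# Appendix

## A Proof of Theorem 4

**Upper Bounds.** Average the definition of a valid margin over the prior of a perfectly stealthy attack. This gives $V\le V^*$. The margin (4.1) is valid and costs at most $2R(u)+\max_\theta\rho(f_\theta-u_\theta)$. Writing $h=1-dQ/dP$ gives
$$\rho(v)=\sup\{P(vh):-\eta\le h\le1,\ Ph=0\}.$$
So $\rho$ ignores additive constants, and $\rho(v)\le\max\{1,\eta\}P|v|$. This proves every inequality except the first.

**Reduction to a Finite Space.** Round the scores to accuracy $\epsilon_0$, and partition $\mathcal X$ according to the vector of rounded scores. Run a perfectly stealthy attack on the cell labels. Given the labels and the selection, the records are independent draws from $P$ conditioned on their cells. Hence $Z\sim P^K$.

The bias changes by at most $2\epsilon_0$. The original $\Lambda(\kappa)$ and $\Gamma$ exceed their finite counterparts by at most $2\epsilon_0$. Taking $\epsilon_0$ small reduces the lower bounds in Theorems 4–6 to finite $\mathcal X$.

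**Three Lemmas.** The first lemma converts the smoothed complexities into a field. Compare the minimax step in [11, Lemma 5.2].

**Lemma 9.** Let $(\mathcal B,\Gamma_{\mathcal B})$ be either $(\{|h|\le\kappa\},\Lambda(\kappa))$ or $(\{-\eta\le h\le1,\ Ph=0\},\Gamma)$. There are a prior $\pi$ and a field $h$ with every $h_\theta\in\mathcal B$ such that

(i) $\langle f,h\rangle\ge\Gamma_{\mathcal B}/2$, and $\langle u,h\rangle\le R(u)$ for every $u$;

(ii) for every observation $S$, the field $h_S=\mathbb E[h\mid S]$ satisfies $\|\min\{h_S^2,|h_S|\}\|_1\le3I(\theta;S)/K$.

*Proof.* Let $\mu$ range over joint laws of $\theta$ and the signed sample $(\omega_i,X_i)_{i\le K}$ that have the correct marginal on the latter. Let $g_\theta$ range over $\mu(\theta)\mathcal B$. The pairs $(\mu,g)$ form a compact convex set. Consider
$$\mathbb E_\mu\frac1K\sum_i\omega_iu_\theta(X_i)+\sum_\theta P\big((f_\theta-u_\theta)g_\theta\big).\tag{A.1}$$
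For fixed $u$, its maximum is
$$\mathbb E\max_\theta\Big\{\frac1K\sum_i\omega_iu_\theta(X_i)+\max_{h\in\mathcal B}P\big((f_\theta-u_\theta)h\big)\Big\}.$$
This dominates each of the two terms in the definition of $\Gamma_{\mathcal B}$, so it is at least $\Gamma_{\mathcal B}/2$.

By the minimax theorem, one pair $(\mu,g)$ makes (A.1) at least $\Gamma_{\mathcal B}/2$ for every $u$. The part of (A.1) that is linear in $u$ must then vanish. With $\pi(\theta)=\mu(\theta)$ and $h_\theta=g_\theta/\pi(\theta)$, this says
$$\langle u,h\rangle=\mathbb E_\mu\frac1K\sum_i\omega_iu_\theta(X_i),$$
and (i) follows.

For (ii), let $u_S$ be $h_S$ clipped to $[-1,1]$. Data processing and the variational formula for relative entropy give
$$I(\theta;S)\ge\mathbb E\sum_i\omega_iu_S(X_i)-K\,\mathbb E\log P(\cosh u_S).$$
The first term equals $K\langle u_S,h_S\rangle$. Since $\cosh z\le1+0.6z^2$ on $[-1,1]$, the subtracted term is at most $0.6K\langle u_S,h_S\rangle$. Finally, $u_Sh_S=\min\{h_S^2,|h_S|\}$. ∎

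The next lemma is Zadik's area argument [17], run with Kantorovich potentials so that the prior stays fixed. Fixed-prior bounds of this kind also appear in [10].

**Lemma 10.** For the Gaussian channel with signal $u_\theta\in L^2(P)$,
$$\int_0^\infty\operatorname{mmse}(\sigma)\,d\sigma\le3\sqrt\tau\,\Sigma_\tau(u)\qquad\text{for every }\tau>0.$$

*Proof.* A dot denotes the inner product of $L^2(P)$. Let $\nu$ be the maximum of $\mathbb E[u_\theta\cdot G]$ over couplings of $\theta\sim\pi$ with a standard Gaussian $G$. By Kantorovich duality,
$$\nu=\inf_{p\in\mathbb R^\Theta}\Big\{\mathbb E\max_\vartheta(u_\vartheta\cdot G-p_\vartheta)+\mathbb Ep_\theta\Big\}.$$

Fix $p$, take $\theta$ and $G$ independent, and put
$$\Psi(\sigma)=\max_\vartheta\big\{u_\vartheta\cdot G-p_\vartheta-\tfrac\sigma2|u_\vartheta-u_\theta|^2\big\}.$$
Expanding the square shows that a maximizer $\hat\vartheta$ can be chosen as a function of $\sigma u_\theta+G$. Also, $\Psi$ is piecewise linear with slope $-\frac12|u_{\hat\vartheta}-u_\theta|^2$, and $\Psi\ge u_\theta\cdot G-p_\theta$. Hence $\frac12\int\operatorname{mmse}\le\mathbb E\Psi(0)+\mathbb Ep_\theta$. Optimizing over $p$ gives $\int\operatorname{mmse}\le2\nu$.

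For an optimal coupling, let $h=\mathbb E[G\mid\theta]$. Every observation satisfies
$$\|\mathbb E[h\mid S]\|_2^2=\mathbb E|\mathbb E[G\mid S]|^2\le2I(G;S)\le2I(\theta;S).$$
So $h/\sqrt{2\tau}$ is $\tau$-diffuse, and $\nu\le\sqrt{2\tau}\,\Sigma_\tau(u)$. ∎

For $a>0$, let $\varphi_a(z)=\min\{1,z^2/a^2\}$. The Gaussian kernel provides a map $\xi_a$ from $\mathbb R$ to a Hilbert space with
$$|\xi_a(y)-\xi_a(y')|^2=1-e^{-(y-y')^2/a^2}\in\big[\tfrac12\varphi_a(y-y'),\ \varphi_a(y-y')\big].$$
The functions $\xi_a\circ f_\theta$ span a finite-dimensional subspace of the Hilbert-valued $L^2(P)$. In that subspace, let $T_a=\sqrt\tau\,\xi_a\circ f_\theta+G$. By projection, (2.2) also applies to estimates outside the subspace. Define
$$j(a)=I(\theta;T_a)/\tau,\qquad J(\pi)=\int_0^\infty j(a)\,da .$$
By (2.2), $j(a)\le1/a^2$. Also $j(a)\le\tau^{-1}\log|\Theta|$. So $J$ is finite and continuous in $\pi$. Let $J^*$ be its maximum.

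The following lemma is a variant of the rate–distortion form of the Bernoulli theorem [2] due to Liu and Zadik [11]. Its second half uses a clipped chaining decomposition, as in [11, 16]. We need a version built from mutual informations alone, because Lemma 3(c) then applies directly.

**Lemma 11.** $J(\pi)/9\le W_\tau(\pi)\le160J(\pi)$.

*Proof. Lower bound.* By the minimax theorem,
$$W_\tau(\pi)=\inf_{f=u+v}\{\Sigma_\tau(u)+\|v\|_1\}.$$
Fix a decomposition. Put $\sigma=\sqrt\tau/a$, $S=\sigma u+G'$ with independent Gaussian noise $G'$, $\hat u=\mathbb E[u\mid S]$, and $I(\sigma)=I(\theta;S)$.

Apply (2.2) with the estimate $\xi_a\circ\hat u$. Using $\varphi_a(y+z)\le2y^2/a^2+2\varphi_a(z)$ and then (2.1), we get
$$\tau j(a)\le I(\sigma)+\sigma^2\|u-\hat u\|_2^2+\tau\|\varphi_a(v)\|_1\le3I(\sigma)+\tau\|\varphi_a(v)\|_1 .$$
By (2.1) and Tonelli's theorem, $\int_0^\infty I(\sqrt\tau/a)\,da=\sqrt\tau\int_0^\infty\operatorname{mmse}$. Also $\int_0^\infty\varphi_a(z)\,da=2|z|$. Lemma 10 now gives $J(\pi)\le9\Sigma_\tau(u)+2\|v\|_1$.

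*Upper bound.* Averaging over $z\in[1,2]$ with weight $dz/z$ gives a grid $a_k=z2^{-k}$, $k\in\mathbb Z$, such that $j_k=j(a_k)$ satisfies
$$\sum_ka_kj_k\le J(\pi)/\log2 .$$
Let $\theta_k$ be a posterior sample given $T_{a_k}$, with all these samples independent given $\theta$. Put $g_k=f_{\theta_k}$. A posterior sample has twice the minimum mean-square error, so (2.1) gives
$$I(\theta;\theta_k)\le\tau j_k,\qquad\|\varphi_{a_k}(f-g_k)\|_1\le8j_k .$$

Fix $k_0$ with $a_{k_0}\ge4$. For $k\ge k_0$, let $u_k$ be $g_{k+1}-g_k$ clipped to $[-2a_k,2a_k]$. Put
$$v=f-g_{k_0}-\sum_{k\ge k_0}u_k .$$
At each point, let $\ell>k_0$ be the first index with $|f-g_\ell|>a_\ell$. If there is none, then $v=0$. Otherwise no clipping occurs for $k\le\ell-2$, so
$$|v|\le a_{\ell-1}+\sum_{k\ge\ell-1}2a_k=10a_\ell .$$
The event $\ell=k$ has probability at most $8j_k$. Hence $\|v\|_1\le80\sum_ka_kj_k$.

Next, $u_k^2\le8a_k^2[\varphi_{a_k}(f-g_k)+\varphi_{a_{k+1}}(f-g_{k+1})]$, so $\|u_k\|_2\le8a_k\sqrt{j_k+j_{k+1}}$. The field $u_k$ is a function of $(\theta_k,\theta_{k+1})$, whose information about $\theta$ is at most $\tau(j_k+j_{k+1})$. For a $\tau$-diffuse $h$ with $|h|\le1$, Cauchy–Schwarz therefore gives
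$$\langle u_k,h\rangle\le8a_k(j_k+j_{k+1}),\qquad\langle g_{k_0},h\rangle\le\sqrt{j_{k_0}} .$$
Summing and letting $k_0\to-\infty$ yields $\langle f,h\rangle\le104\sum_ka_kj_k\le160J(\pi)$. ∎

**Lower Bound in Theorem 4.** Take $(\pi,h)$ from Lemma 9 for $\Lambda(\kappa)$. Since $|h|\le\kappa\le1$, part (ii) shows that $h/(2\kappa)$ is $\tau$-diffuse. Part (i) and Lemma 11 then give
$$\Lambda(\kappa)\le4\kappa W_\tau(\pi)\le640\,\kappa J^*.\tag{A.2}$$

Run the sequential algorithm from a prior that attains $J^*$. Since $T_a$ is an observation, Lemma 3(c) gives
$$I(\theta;T_a\mid Y_t)=I(\theta;T_a)-I(Y_t;T_a)\ge(1-\gamma^2/2)\,I(\theta;T_a).$$
Integrating over $a$,
$$\mathbb EJ(\pi_t)\ge(1-\gamma^2/2)J^*.\tag{A.3}$$
Take $\gamma=1$. By Lemmas 3 and 11, the attack is perfectly stealthy and has bias
$$\frac1{2K}\sum_{t=1}^m\mathbb EW_\tau(\pi_{t-1})\ge\frac{\kappa J^*}{36}\ge2^{-15}\Lambda(\kappa).\qquad∎$$

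## B Proof of Theorem 5

To allow for rounding, assume only $\Gamma\ge1/(2N)$. Put $L=\log(eN)$ and $\lambda=C_0L^4$, where $C_0\ge8$ is a universal constant chosen last. If $\Lambda(\kappa)\ge\Gamma/\lambda$, Theorem 4 suffices.

Otherwise, after clipping $u$, we have $f=u+v$ with
$$R(u)\le\Gamma/\lambda,\qquad\kappa P|v_\theta|\le\Gamma/\lambda,\qquad|v|\le4 .$$
Every perfectly stealthy attack has $\mathbb E(P-P_Z)u_\theta\ge-2\Gamma/\lambda$. It is therefore enough to find one with
$$\mathbb E(P-P_Z)v_\theta\ge c\,\Gamma/L^4-\Gamma/\lambda,\tag{B.1}$$
where $c$ does not depend on $C_0$.

Take $(\pi,h)$ from Lemma 9 for $\Gamma$. Then $\langle v,h\rangle\ge\Gamma/2-\Gamma/\lambda$. Let the subscript $\pm$ denote the positive part if $\eta<1$, and the negative part if $\eta\ge1$. In both cases $vh\le v_\pm h_\pm+\kappa|v|$ and $Ph_\pm\le\kappa$. Hence
$$\int_0^4\|h_\pm\mathbb I(v_\pm\ge y)\|_1\,dy=\langle v_\pm,h_\pm\rangle\ge\Gamma/4 .$$
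The range $y\le\Gamma/8$ contributes at most $\Gamma/8$. So there is $y\in[\Gamma/8,4]$ such that $w=h_\pm\mathbb I(v_\pm\ge y)$ and $M=\|w\|_1$ satisfy
$$yM\ge c\,\Gamma/L,\qquad M\ge c/N^2,\qquad Pw_\theta\le\kappa.\tag{B.2}$$
Both attacks below use the prior $\pi$.

### B.1 The case $\eta\ge1$

Let $n=\lfloor N/K\rfloor\ge2$. Any density $r$ with $1/2\le r\le(n+1)/2$ can be sampled from $n$ records as follows. Put $p=1-2^{-1/(n-1)}\le1/n$. Scan the first $n-1$ records, accepting $x$ with probability $p(2r(x)-1)$. Output the first accepted record, or the $n$-th record if none is accepted. An acceptance occurs with probability $1/2$, so the output has density $r$.

We publish one record in each of $K$ rounds. Let $Y$ be the published past and $\gamma=1/(48L)$. Define
$$\bar w=\mathbb E[w\mid Y],\qquad\tilde w=w\,\mathbb I(\bar w\le2),\qquad g=\gamma(\tilde w-\mathbb E[\tilde w\mid Y]),\qquad r=1+g-Pg .$$
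Since $|Pg|\le\gamma$ and $w\le\eta\le n$, we have
$$|r-1-\gamma\tilde w|\le3\gamma,\qquad1-3\gamma\le r\le1+\gamma(n+1).$$
So $r$ can be sampled. Also $\mathbb E[r\mid Y]=1$, so the attack is perfectly stealthy.

We have $r\log r-r+1\le L|r-1|$ and $\|r-1\|_1\le4\gamma M$. Thus $I(\theta;Y)\le4\gamma KLM$ in every round.

Since $w\le1-h$, we have $-h_Y\ge\max\{1,\bar w/2\}$ wherever $\bar w>2$. Lemma 9(ii) depends only on the joint law of $(\theta,S)$, so it applies to $S=Y$. It gives
$$\|w-\tilde w\|_1=\|\bar w\,\mathbb I(\bar w>2)\|_1\le6I(\theta;Y)/K\le M/2 .$$
As $v\le-y$ on the support of $w$, every round has $-\langle v,r-1\rangle\ge\gamma yM/2-3\gamma\|v\|_1$. Averaging over the rounds and using (B.2) proves (B.1).

### B.2 The case $\eta<1$

Here $0\le w\le1$, $w\le\eta+h$ and $|h|\le1$. Put
$$\gamma=c_1/L,\qquad\varepsilon=2\gamma^2,\qquad\mu=C_1L/\gamma,\qquad\alpha=2\sqrt K\,M/\mu .$$
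We first fix a large universal $C_1$, and then a sufficiently small universal $c_1$.

**Lemma 12.** Let $Y$ be a finite-valued random variable with $I(S;Y)\le\varepsilon I(S;\theta)+\alpha^2$ for every observation $S$. Then there are fields $\tilde w$ and $k$, depending on $(\theta,Y)$, such that
$$0\le\tilde w\le w,\qquad\|\tilde w\|_1\ge M/2,\qquad|k-\tilde w/\mu|\le\eta,$$
and $k$ is $K$-diffuse under the posterior given each value of $Y$.

*Proof. Step 1: a pinning bound.* We use the idea of revealing random labels [14]. Let $S$ be generated from $(\theta,Y)$, with $I(\theta;S\mid Y)+\alpha^2\le I_0$. Let $\chi$ be a $[0,1]$-valued field determined by $(Y,S)$. Put $H=M\log(e/M)$. We claim that
$$\langle\chi,w\rangle\le2\eta\|\chi\|_1+2\|\chi\|_2\sqrt{3I_0/(\varepsilon K)}+4\varepsilon H.\tag{B.3}$$

Let $n=\lfloor I_0/(\varepsilon H)\rfloor+1$. Given $\theta$, draw fresh independent pairs $T_i=(x_i,z_i)$, $i\le n$, with $x_i\sim P$ and $z_i\sim\mathrm{Bernoulli}(w_\theta(x_i))$. Each label has mean $M$, so any $l$ pairs carry at most $lH$ nats about $\theta$. Therefore
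$$I(T_{\le n};Y,S)\le\varepsilon nH+I_0\le2\varepsilon nH .$$
By the chain rule, some $i\le n$ has $I(T_i;Y,S\mid T_{<i})\le2\varepsilon H$.

Put $p=\mathbb E[w\mid T_{<i}]$ and $p'=\mathbb E[w\mid T_{<i},Y,S]$. Relative entropy dominates squared Hellinger distance, so $\|\sqrt{p'}-\sqrt p\|_2^2\le2\varepsilon H$. Since $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$,
$$\langle\chi,w\rangle=\langle\chi,p'\rangle\le2\langle\chi,p\rangle+4\varepsilon H .$$
Finally, $p\le\eta+h_{T_{<i}}$. Lemma 9(ii) gives $\|h_{T_{<i}}\|_2^2\le3(n-1)H/K\le3I_0/(\varepsilon K)$. This proves (B.3).

*Step 2: duality.* Condition on a value of $Y$. By the minimax theorem, the largest mass of a $\tilde w$ that satisfies the other requirements is
$$\inf_\psi\big\{\langle(1-\psi)_+,w\rangle+\mu\Sigma_K(\psi)+\mu\eta\|\psi\|_1\big\},$$
with all terms computed under the posterior.

Suppose the lemma fails. Then some field $\psi$, depending on $(\theta,Y)$, makes the average of this expression over $Y$ less than $M/2$. Let $\psi'$ be $\psi$ clipped to $[0,1]$. Then
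$$\langle\psi',w\rangle\ge M/2,\qquad\eta\|\psi'\|_1\le M/(2\mu).$$

Apply Lemma 10 conditionally on $Y$. For the Gaussian channel with signal $\psi$ and side information $Y$, it gives $\int\operatorname{mmse}\le\alpha$. By monotonicity, $\operatorname{mmse}(\sigma)\le\alpha/\sigma$.

*Step 3: chaining.* For $i\ge0$, let $S_i=2^i\alpha\psi+G_i$ with independent Gaussian noises. Put $\psi_i=\mathbb E[\psi'\mid Y,S_i]$. By (2.1), and because clipping is 1-Lipschitz,
$$I(\theta;S_i\mid Y)\le2^i\alpha^2,\qquad\|\psi'-\psi_i\|_2^2\le2^{-i}.$$
Let $i_*=\lceil\log_2(16/M^2)\rceil$. By (B.2), $i_*\le CL$ and $H\le CLM$. Put $\chi_0=\psi_0$ and $\chi_i=(\psi_i-\psi_{i-1})_+$. Then
$$\sum_{i\le i_*}\langle\chi_i,w\rangle\ge\langle\psi_{i_*},w\rangle\ge M/4 .$$

Each $\chi_i$ has $\|\chi_i\|_1\le\|\psi'\|_1$ and $\|\chi_i\|_2\le3\cdot2^{-i/2}$. Apply (B.3) with $I_0=3\cdot2^i\alpha^2$ and $S=(S_{i-1},S_i)$, or $S=S_0$ if $i=0$. Summing gives
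$$\frac M4\le CL\Big(\frac M{\mu\gamma}+\gamma^2LM\Big)=CM\Big(\frac1{C_1}+c_1^2\Big).$$
This is false for $C_1$ large and $c_1$ small. ∎

**The Attack.** We use the $m$ rounds and the block size $b$ of Section 3. In each round, apply Lemma 12 to the published past $Y$; its hypothesis is verified below. Set $g=\gamma(k-Pk)$. Since $Pw_\theta\le\eta$ and $(b+1)\eta\le2$,
$$|g-\gamma\tilde w/\mu|\le3\gamma\eta,\qquad-\frac{6\gamma}{b+1}\le g\le4\gamma,\qquad(b+1)Pg^2\le48\gamma^2 .$$
The last bound uses $P|g|=2Pg_-$.

The numbers $q_i$ in (3.1) can now be negative, so we repair them. Let $E$ be the indicator of $\sum_{j=0}^bg(x_j)>1/2$. By Bernstein's inequality,
$$\mathbb E[E\mid\theta,Y]\le\beta:=e^{-c/\gamma}=(eN)^{-c/c_1}.$$
If $E=0$, then every $q_i\ge1/(4(b+1))$.

Put $d_i=q_i-1/(b+1)$, so that $|d_i|\le1$. Let a bar denote the posterior average over $\theta$, with $Y$ and the fresh records held fixed. Then $\bar d_i=0$. If $\bar E\le1/(4(b+1))$, withhold $x_i$ with probability
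$$q_i'=q_i-Ed_i+\overline{Ed_i}.$$
Otherwise use $q_i'=1/(b+1)$.

The $q'_i$ are nonnegative and sum to one. Their posterior average is exactly $1/(b+1)$, whatever the records are. Hence the attack is perfectly stealthy.

**Information and Bias.** By Markov's inequality, $\mathbb E(q_i'-q_i)^2\le4\beta+4(b+1)\beta\le8N\beta$. So the block density differs from (3.2) by an error whose mean square under $P^b$ is at most $8N^3\beta$.

As in Lemma 3, each round then adds at most $2b\gamma^2I(\theta;S)/K+16N^3\beta$ to $I(S;Y)$. Thus
$$I(S;Y)\le\varepsilon I(S;\theta)+16N^4\beta .$$
For $c_1$ small, (B.2) gives $16N^4\beta\le\alpha^2$. By induction, Lemma 12 applies in every round.

Since $v\ge y$ on the support of $w$, every round has $\langle v,g\rangle\ge\gamma yM/(2\mu)-\Gamma/\lambda$. Using $K/2\le mb\le K$, we obtain
$$\mathbb E(P-P_Z)v_\theta\ge\frac{\gamma yM}{4\mu}-\frac\Gamma\lambda-C\sqrt{N^3\beta}.$$
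The first term is at least $c\,c_1^2\Gamma/(C_1L^4)$. For $c_1$ small, the last term is at most half of this. This proves (B.1). ∎

## C Proof of Theorem 6

Write $\Lambda=\Lambda(\kappa)$. If $\Lambda\sqrt K$ is at most a constant depending on $\delta$, honest sampling suffices by Chebyshev's inequality. So assume that $\Lambda\sqrt K$ is large in terms of $\delta$. Take $\gamma^2=\delta/2$, $c_\delta=10^{-5}\gamma\delta$, and a prior that attains $J^*$.

Let $A_t$ be the sum of the conditional contributions in Lemma 3(b) over the first $t$ rounds. It is a function of $(\theta,Y_{t-1})$. Call $\theta$ *active* in round $t$ if $A_{t-1}<\Delta_\theta$, and let $B$ be the indicator of this event.

In Step 1, take a maximizer for $W_\tau$ under the posterior conditioned on $B=1$, and set $h_\theta=0$ for inactive $\theta$. This choice is admissible. Indeed, for a fixed past, $B$ is a function of $\theta$, so
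$$\tau\|\mathbb E[h\mid S]\|_2^2\le\tau\|\mathbb E[h\mid S,B]\|_2^2\le I(\theta;S\mid B)\le I(\theta;S).$$
Hence Lemma 3 and (A.3) apply. An inactive rule stays inactive, and each round changes $A_t$ by at most $1/K$. Thus $A_m\le\Delta_\theta+1/K$.

Suppose that $\mathbb P(A_m<\Delta_\theta)>\delta/2$. Then $\mathbb P(B=0)\le1-\delta/2$ in every round. Let $\pi'$ be the posterior given $(Y_{t-1},B)$.

Conditioning on $B$ lowers $I(\theta;T_a\mid Y_{t-1})$ by $I(B;T_a\mid Y_{t-1})$, which is at most $\min\{1,\tau/a^2\}$. Integrating over $a$ and using (A.3),
$$\mathbb EJ(\pi')\ge(1-\delta/4)J^*-2/\sqrt\tau .$$
Since $J(\pi')\le J^*$ always, it follows that $\mathbb E[B\,J(\pi')]\ge\delta J^*/4-2/\sqrt\tau$. Lemma 11 and (A.2) now give
$$\mathbb EA_m\ge\frac{\gamma\kappa}{18}\Big(\frac{\delta J^*}4-\frac2{\sqrt\tau}\Big)\ge\frac{\gamma\delta\Lambda}{46080}-\frac1{9\sqrt K}.$$
For $\Lambda\sqrt K$ large, this contradicts $A_m\le c_\delta\Lambda+1/K$. Hence $|A_m-\Delta_\theta|\le1/K$ with probability at least $1-\delta/2$.

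Finally, given $\theta$, the difference $(P-P_Z)f_\theta-A_m$ is a sum of martingale differences. The density (3.2) is at most $2$ and $Pf_\theta^2\le1$, so its variance is at most $2/K$. By Chebyshev's inequality, its absolute value exceeds $2/\sqrt{\delta K}$ with probability at most $\delta/2$. ∎
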